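\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CW}{C_{\mathsf{Wyner}}}
\newcommand{\GU}{\Gamma^{\mathrm{UB}}}
\allowdisplaybreaks

\begin{document}
\title{R\'enyi Common Information versus Wyner's Common Information:
A Dichotomy at Order Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how far the R\'enyi common information of a finite
source can be from Wyner's common information when the alphabet sizes are
unrestricted. We show that the answer changes at order two. For every order
in $(1,2]$, the gap is at most the mutual information, so the two quantities
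are within a factor of two. In contrast, every non-negative non-decreasing
function of the order on $(2,\infty]$ is a pointwise limit of R\'enyi common
informations of finite sources whose Wyner's common information tends to
zero. In particular, the exact common information is not bounded by any
function of Wyner's common information. We also give a simple family of
sources for which the latter is at most four bits and the former is
unbounded.
\end{abstract}

\section{Introduction}

In \cite{YT18}, Yu and Tan extended Wyner's distributed source simulation
problem \cite{Wyner} to R\'enyi divergences. Two terminals receive a message
$M$, uniform on $[1:e^{nR}]$, and produce $X^n$ and $Y^n$ independently given
$M$. The R\'enyi common information $T_{1+s}(\pi_{XY})$ is the infimum of the
rates $R$ at which $D_{1+s}(P_{X^nY^n}\|\pi_{XY}^n)$ can be made to vanish.
Its normalized version $\widetilde T_{1+s}(\pi_{XY})$ only requires this
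divergence to be $o(n)$. Throughout, alphabets are finite, logarithms are
natural, and we abbreviate $\pi_{XY}$ as $\pi$. We call
$P_WP_{X|W}P_{Y|W}$, or just $W$, a \emph{decomposition} of $\pi$ if
$P_{XY}=\pi$. Both common informations are non-decreasing in the order. For
orders in $(0,1]$ they equal $\CW(\pi):=\min I(XY;W)$, where the minimum is
over decompositions \cite{YT18}. At the other end, $T_\infty(\pi)$ is the
exact common information of Kumar, Li, and El Gamal \cite{KLE}, as shown in
\cite{YT20}.

It was originally asserted in \cite{YT18} that $T_{1+s}=\CW$ also holds for
$s\in(0,1]$. The correction \cite{YTcorr} withdrew this assertion and gave
upper and lower bounds instead. The size of the gap $T_{1+s}-\CW$ has since
been worked out for particular sources. For doubly symmetric binary sources
(DSBSes), it was found in \cite{YT20} for $s=\infty$ and in \cite{Yu24} for
finite $s$. Among continuous sources, the exact common information of a
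bivariate log-concave density exceeds the mutual information by at most $24$
bits \cite{LE}. For a Gaussian pair with correlation $\rho\in[0,1)$, it
exceeds $\CW=\frac12\log\frac{1+\rho}{1-\rho}$ by $\frac{\rho}{1+\rho}$
\cite{Yu26G}, and so is at most $2\CW$. These examples suggest a question
which, to our knowledge, has not been considered. \emph{For which orders is
the withdrawn identity true up to a universal constant factor?} We show that,
among the orders above one, these are precisely the orders for which it was
asserted.

Let $C(P_X,P_Y)$ and $C(P_{X|W},P_{Y|W})$ denote the sets of couplings and of
conditional couplings. For $s\in(0,\infty]$, with $1/\infty:=0$, the upper
bound of \cite{YTcorr} is defined through
\begin{align}
\mathcal H_s(P_X,P_Y\|\pi)&:=\max_{Q\in C(P_X,P_Y)}
 \Bigl\{\E_Q\log\frac1{\pi(X,Y)}+\frac1sH(Q)\Bigr\},\label{eq:Hs}\\
\GU_{1+s}(\pi)&:=\min_{W}\Bigl\{\sum_wP(w)\,
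 \mathcal H_s(P_{X|W=w},P_{Y|W=w}\|\pi)
 -\Bigl(1+\frac1s\Bigr)H(XY|W)\Bigr\},\label{eq:Gamma}
\end{align}
where $W$ ranges over decompositions. We use two properties of this quantity.

\begin{lem}\label{lem:property}
Let $s\in(0,\infty]$.\\
1) We have $\widetilde T_{1+s}(\pi)=T_{1+s}(\pi)=\GU_{1+s}(\pi)$.\\
2) Suppose that the sources $\pi_i$ have pairwise disjoint $X$-alphabets and
pairwise disjoint $Y$-alphabets. Then for any probability vector $\lambda$,
\begin{equation}
\GU_{1+s}\Bigl(\sum_i\lambda_i\pi_i\Bigr)
=H(\lambda)+\sum_i\lambda_i\GU_{1+s}(\pi_i).\label{eq:sum}
\end{equation}
\end{lem}

We claim no novelty for Statement 1). The bound $T_{1+s}\le\GU_{1+s}$ is due
to \cite{YTcorr,YT20} for $s\in(0,1]\cup\{\infty\}$, and is given for all
$s\in(0,\infty]$ in \cite[Theorem 1]{Yu24}. Yu \cite{Yu26} recently proved
$T_\infty=\GU_\infty$ by means of an opposite-order coupling. Inserting that
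coupling into the converse of \cite{YTcorr} gives the remaining cases. The
details are in Appendix \ref{app:property}. From now on we only write
$T_{1+s}$. Our main results are the following two theorems.

\begin{thm}[Orders up to Two]\label{thm:low}
For every finite source $\pi$ and every $s\in(0,1]$,
\begin{equation}
0\le T_{1+s}(\pi)-\CW(\pi)\le I_\pi(X;Y)-D_{1-s}(\pi\|\pi_X\pi_Y).
\label{eq:low}
\end{equation}
In particular, $T_2(\pi)\le\CW(\pi)+I_\pi(X;Y)\le2\CW(\pi)$.
\end{thm}

\begin{thm}[Orders above Two]\label{thm:high}
Let $f:(1,\infty]\to[0,\infty]$ be non-decreasing. There exist finite sources
$\pi^{(\ell)}$, on alphabets depending on $\ell$, such that as
$\ell\to\infty$,
\begin{equation}
T_2(\pi^{(\ell)})\to0\qquad\text{and}\qquad
T_{1+s}(\pi^{(\ell)})\to f(s)\quad\text{for all }s\in(1,\infty].
\end{equation}
\end{thm}

\begin{rem}
Together, the theorems identify all pointwise limits of the curves
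$\alpha\mapsto T_\alpha(\pi)$, $\alpha\in(0,\infty]$, along sequences of
finite sources with $\CW(\pi)\to0$. They are exactly the non-decreasing
$[0,\infty]$-valued functions that vanish on $(0,2]$.
\end{rem}

The theorems also decide which pairs of orders are comparable.

\begin{cor}\label{cor:compare}
Let $0<\alpha<\beta\le\infty$.\\
1) If $\beta\le2$, then $T_\beta(\pi)\le2T_\alpha(\pi)$ for every finite
source $\pi$.\\
2) If $\beta>2$, then for every $\epsilon>0$ there is a finite source $\pi$
with $T_\alpha(\pi)\le\epsilon$ and $T_\beta(\pi)\ge1/\epsilon$.
\end{cor}
\begin{IEEEproof}
For Statement 1), $T_\beta\le T_2\le2\CW\le2T_\alpha$. For Statement 2),
apply Theorem \ref{thm:high} with $f(s)=0$ for $1+s<\beta$ and $f(s)=\infty$
for $1+s\ge\beta$.
\end{IEEEproof}

Theorem \ref{thm:low} is proved in Section \ref{sec:low}. Theorem
\ref{thm:high} is proved in Sections \ref{sec:constr} and \ref{sec:lower},
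using a coupling developed in Section \ref{sec:sets}. To illustrate the
separation at order $\infty$, we consider a much simpler source. Let $W$ be
uniform on $[1:m]$. Given $W$, let $X$ and $Y$ be independent subsets of
$[1:m]$, each containing $W$ and containing every other point independently
with probability $1/4$.

\begin{prop}\label{prop:example}
For this source, $\CW(\pi)\le4\log2$ and
$\log m-7\log2\le T_\infty(\pi)\le\log m$.
\end{prop}

The proof is given in Section \ref{sec:sets}. Independent random sets are a
classical hard instance for set disjointness \cite{BFS}, and common
information was applied to disjointness in \cite{BP}. Our construction for
finite orders combines such sets with quadratic constraints. These isolate a
lattice point by strict convexity, an idea that goes back to Behrend
\cite{Behrend} and underlies the dense graphs with large induced matchings in
\cite{AMS}.

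We do not know whether the factor $2$ in Theorem \ref{thm:low} is the best
possible. The alphabets in Theorem \ref{thm:high} are very large, and we have
not tried to minimize them.

\section{Upper Bound for Case $s\in(0,1]$}\label{sec:low}

We first rewrite \eqref{eq:Gamma}. Let $\mu=\mu_X\mu_Y$ be any product
distribution with $\pi\ll\mu$. Define
\begin{equation}
K(x,y):=\frac{\pi(x,y)}{\mu(x,y)},\qquad
\kappa(W):=D(P_{X|W}\|\mu_X|P_W)+D(P_{Y|W}\|\mu_Y|P_W).
\end{equation}
Every $Q_{XY|W}\in C(P_{X|W},P_{Y|W})$ satisfies
$H_Q(XY|W)=H(XY|W)-I_Q(X;Y|W)$ and $\E_Q\log\frac1\mu-H(XY|W)=\kappa(W)$.
Hence, by Lemma \ref{lem:property},
\begin{equation}
T_{1+s}(\pi)=\min_W\ \max_{Q_{XY|W}\in C(P_{X|W},P_{Y|W})}
\Bigl\{\kappa(W)+\E_Q\log\frac1K-\frac1sI_Q(X;Y|W)\Bigr\}.\label{eq:game}
\end{equation}
Note that $Q_{XY|W=w}$ is supported on
$\supp(P_{X|W=w})\times\supp(P_{Y|W=w})\subseteq\supp(\pi)$. Therefore
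\begin{equation}
K(X,Y)>0\quad\text{almost surely under every such coupling.}\label{eq:pos}
\end{equation}

\begin{lem}\label{lem:moment}
For every decomposition $W$ and every $s\in(0,\infty)$,
\begin{equation}
T_{1+s}(\pi)\le\kappa(W)+\frac1s\log\E_\pi K^{-s}.
\end{equation}
\end{lem}
\begin{IEEEproof}
By data processing,
$I_Q(X;Y|W)=D(P_WQ_{XY|W}\|P_{WXY})\ge D(Q_{XY}\|\pi)$. By Jensen's
inequality, $\E_Q\log K^{-s}-D(Q_{XY}\|\pi)\le\log\E_\pi K^{-s}$. Substitute
both bounds into \eqref{eq:game}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:low}]
The first inequality in \eqref{eq:low} is monotonicity in the order. For the
second, take $\mu=\pi_X\pi_Y$ in Lemma \ref{lem:moment} and let $W$ attain
$\CW(\pi)$. Then
\begin{equation}
\kappa(W)=I(X;W)+I(Y;W)=\CW(\pi)+I_\pi(X;Y),\qquad
\frac1s\log\E_\pi K^{-s}=-D_{1-s}(\pi\|\mu).
\end{equation}
The last assertion follows from $D_0\ge0$ and $I_\pi(X;Y)\le\CW(\pi)$.
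\end{IEEEproof}

\begin{rem}
For each $s\in(0,1]$, the bound \eqref{eq:low} is asymptotically attained by
the DSBS $\pi(x,y)=(1+\rho xy)/4$ on $\{\pm1\}^2$ as $\rho\downarrow0$.
Indeed, its right side is $(s/2+o(1))\rho^2$. By \cite[Theorem 2]{Yu24}, the
minimum in \eqref{eq:game} is attained by Wyner's decomposition, in which $X$
and $Y$ have conditional mean $\pm\sqrt\rho$. The coupling
$Q(x,y|w)=P(x|w)P(y|w)-s\rho xy/4$ raises $\E\log\frac1K$ by
$(s+o(1))\rho^2$, and it has $I_Q(X;Y|W)=(s^2/2+o(1))\rho^2$. So the gap is
also $(s/2+o(1))\rho^2$.
\end{rem}

\section{Coupling Two Random Sets}\label{sec:sets}

We need the following construction, which is due to Yu.

\begin{lem}[Opposite-Order Coupling {\cite[Lemma 1 and Remark 2]{Yu26}}]
\label{lem:opposite}
Let $P_{X^n}$ and $P_{Y^n}$ be given. For all $i$, $x^{i-1}$, and
$y_{i+1}^n$, let $Q_i(\cdot,\cdot|x^{i-1},y_{i+1}^n)$ be a coupling of
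$P_{X_i|X^{i-1}=x^{i-1}}$ and $P_{Y_i|Y_{i+1}^n=y_{i+1}^n}$. Then
$Q:=\prod_{i=1}^nQ_i$ belongs to $C(P_{X^n},P_{Y^n})$, and
\begin{equation}
Q(x^i,y_i^n)=P(x^{i-1})\,P(y_{i+1}^n)\,Q_i(x_i,y_i|x^{i-1},y_{i+1}^n).
\label{eq:opposite}
\end{equation}
\end{lem}
\begin{IEEEproof}
Sum over $y_1,\dots,y_{i-1}$ and then over $x_n,\dots,x_{i+1}$, in this
order. When it is summed, each variable occurs in only one factor. This gives
\eqref{eq:opposite}. Summing over all of $y_1,\dots,y_n$, or over all of
$x_n,\dots,x_1$, gives the two marginals.
\end{IEEEproof}

Let $\Omega$ be a finite set and let $0<p\le1/4$. Denote by $\nu_p$ the law
of a subset of $\Omega$ containing each point independently with probability
$p$. For $S,S'\subseteq\Omega$, define
\begin{equation}
\Phi(S,S'):=\frac1{(1-p)^2}\sum_{\omega\in\Omega}
\bigl(1\{\omega\in S\}-p\bigr)\bigl(1\{\omega\in S'\}-p\bigr).
\end{equation}
Two independent samples of $\nu_p$ meet in about $p^2|\Omega|$ points. The
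next lemma says that a coupling can remove these chance intersections even
when the two laws are perturbed. What remains is controlled by the mean of
$\Phi$ under the \emph{independent} coupling. For a decomposition, that mean
can be read off from the source.

\begin{lem}\label{lem:sets}
Let $P,P'$ be laws of random subsets of $\Omega$, and let
$k:=D(P\|\nu_p)+D(P'\|\nu_p)$. There is $Q_{SS'}\in C(P,P')$ such that, for
every $\lambda\ge1$,
\begin{align}
\E_Q|S\cap S'|&\le\E_{P\times P'}\Phi+32pk,\label{eq:size}\\
H_Q(S\cap S')&\le2\Bigl(\log\frac1p\Bigr)\E_Q|S\cap S'|
 +pk(4+32\log\lambda)+\frac{|\Omega|}\lambda.\label{eq:entropy}
\end{align}
\end{lem}
\begin{IEEEproof}
Order $\Omega$ and identify sets with their indicator vectors. Let
$\xi_\omega$ be the conditional $P$-probability of $\omega\in S$ given the
earlier coordinates of $S$. Let $\xi'_\omega$ be the conditional
$P'$-probability of $\omega\in S'$ given the later coordinates of $S'$. Apply
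Lemma \ref{lem:opposite} with the local couplings that minimize the
probability of $(1,1)$. By \eqref{eq:opposite}, $\xi_\omega$ and
$\xi'_\omega$ are independent under $Q$, and
\begin{equation}
\epsilon_\omega:=Q(\omega\in S\cap S')=\E[\xi_\omega+\xi'_\omega-1]^+.
\end{equation}
Put $\Delta_\omega:=D(\xi_\omega\|p)+D(\xi'_\omega\|p)$, a sum of binary
divergences. By the chain rule, $\sum_\omega\E\Delta_\omega=k$. The standard
bound $D(\xi\|p)\ge(\xi-p)^2/(2\max\{\xi,p\})$ yields
\begin{equation}
D(\xi\|p)\ge\frac{(\xi-p)^2}{4p}\ \ (\xi\le2p),\qquad
D(\xi\|p)\ge\frac{\xi-p}4\ \ (\xi\ge2p),\qquad
D(\xi\|p)\ge\frac1{16}\ \ \Bigl(\xi\ge\frac12\Bigr).\label{eq:binary}
\end{equation}

Drop the index $\omega$, and put $u:=\frac{\xi-p}{1-p}$ and
$u':=\frac{\xi'-p}{1-p}$. Both lie in $[-1,1]$. We claim that
\begin{equation}
[\xi+\xi'-1]^+\le uu'+32p\Delta.\label{eq:pointwise}
\end{equation}
If $\xi+\xi'>1$, then $\Delta\ge1/16$. Since $u+u'-1\le uu'$,
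\begin{equation}
\xi+\xi'-1=(1-p)(u+u'-1)+p\le uu'+2p\le uu'+32p\Delta.
\end{equation}
If $\xi+\xi'\le1$, we only need to treat $uu'<0$, say $\xi<p<\xi'$. By
\eqref{eq:binary}, the product $(p-\xi)(\xi'-p)$ is at most
$p(\xi'-p)\le4p\Delta$ when $\xi'\ge2p$. Otherwise it is at most
$\frac12(p-\xi)^2+\frac12(\xi'-p)^2\le2p\Delta$. As $(1-p)^{-2}\le2$, we get
$uu'\ge-8p\Delta$, which proves \eqref{eq:pointwise}. By independence,
$\sum_\omega\E[u_\omega u'_\omega]=\E_{P\times P'}\Phi$. Hence averaging
\eqref{eq:pointwise} and summing over $\omega$ gives \eqref{eq:size}.

Next let $\Omega_0:=\{\omega:\max\{\E\xi_\omega,\E\xi'_\omega\}\ge2p\}$. By
convexity and \eqref{eq:binary}, $\E\Delta_\omega\ge p/4$ on $\Omega_0$, so
$|\Omega_0|\le4k/p$. For $\omega\notin\Omega_0$, independence and
\eqref{eq:binary} give
\begin{equation}
\epsilon_\omega\le\E\bigl[\xi'_\omega1\{\xi_\omega\ge\tfrac12\}
+\xi_\omega1\{\xi'_\omega\ge\tfrac12\}\bigr]\le32p\,\E\Delta_\omega.
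\end{equation}
The entropy of $S\cap S'$ is at most the sum of the binary entropies of the
$\epsilon_\omega$. For any $t\ge1$, each of these is at most
$\epsilon_\omega\log t+\log(1+1/t)\le\epsilon_\omega\log t+1/t$. Choosing
$t=p^{-2}$ on $\Omega_0$ and $t=\lambda$ elsewhere gives \eqref{eq:entropy}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:example}]
Take $p=1/4$ and $\mu_X=\mu_Y=\nu_p$. Then $K=16|X\cap Y|/m$ and
$\E_\pi\Phi=1$. The defining decomposition has
$I(XY;W)\le\kappa(W)=\log16$, and $K\ge16/m$ on $\supp(\pi)$. In view of
\eqref{eq:game}, this proves both upper bounds.

Now let $W$ be any decomposition, and apply Lemma \ref{lem:sets} for each
value of $W$. The resulting coupling has
$\E_Q|X\cap Y|\le\E_\pi\Phi+8\kappa(W)\le8e^{\kappa(W)}$. By Jensen's
inequality, $\kappa(W)+\E_Q\log\frac1K\ge\log\frac m{128}$.
\end{IEEEproof}

\section{Construction for Case $s\in(1,\infty]$}\label{sec:constr}

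We construct sources for which $s\mapsto T_{1+s}$ is close to a step function
with a jump just after a prescribed point $\theta\ge1$. Theorem
\ref{thm:high} then follows by adding up such steps.

\subsection{The Source}

Fix real numbers $\theta\ge1$ and $c\in(0,1]$, and an integer $d\ge1$. For a
large integer $m$, set
\begin{gather}
N:=m^d,\qquad b:=N^7,\qquad L:=b\log N,\qquad p:=(\log m)^{-2},\qquad r:=b^2,\\
n_1:=\lceil e^{cL}\rceil,\qquad n_2:=\lceil e^{(\theta-1)L}\rceil,\qquad
\delta:=\frac1{Ln_2},\qquad\Lambda:=\log\bigl(4p^{-2bd}\bigr).
\end{gather}
All asymptotics are for $m\to\infty$ with $\theta,c,d,s$ fixed. Since
$L=bd\log m$, we have
\begin{equation}
m=o(b),\qquad pL=o(b),\qquad b=o(L),\qquad\Lambda=o(L),\qquad L=o(r).
\label{eq:scales}
\end{equation}

A \emph{word} is an element $v$ of $\mathcal V:=[0:N-1]^b$, so that
$|\mathcal V|=e^L$. Let $\Omega:=[1:b]\times[1:d]\times[0:m-1]$. The points
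$(i,\cdot,\cdot)$ form \emph{row} $i$ of $\Omega$, and the points
$(i,l,\cdot)$ form a \emph{cell} of that row. To a word $v$ we associate the
set $\hat v\subseteq\Omega$ of the points $(i,l,v_{i,l})$, where $v_{i,l}$ is
the $l$-th base-$m$ digit of $v_i$. Thus $\hat v$ has one point in each of
the $bd$ cells.

Let $\mathcal G:=[-mN:mN]\times[-m:m]\subseteq\mathbb Z^2$. A \emph{test} is
an element $g=((g_{i,1},g_{i,2}))_{i=1}^b$ of $\mathcal G^b$, which acts on
words by
\begin{equation}
g(v):=\sum_{i=1}^b\bigl(g_{i,1}v_i+g_{i,2}v_i^2\bigr).
\end{equation}
Finally, a \emph{pointer} is an element of
$\mathcal A:=[1:n_1]\times[1:n_2]$.

The two source symbols are $X=(S,A,G)$ and $Y=(S',B,G')$. Under the reference
distribution $\mu$, the six components are independent and are distributed as
follows.
\begin{itemize}
\item The sets $S,S'\subseteq\Omega$ have law $\nu_p$.
\item The pointer $A=(A_1,A_2)$ is uniform on $\mathcal A$. The set
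$B\subseteq\mathcal A$ contains each pointer independently with probability
$\delta$.
\item Each of $G=(G_1,\dots,G_r)$ and $G'=(G'_1,\dots,G'_r)$ consists of $r$
independent uniform tests.
\end{itemize}
We say that $X$ \emph{accepts} $v$ if $\hat v\subseteq S$ and
$|G_j(v)|\le b$ for all $j$. Acceptance by $Y$ is defined in the same way
with $S'$ and $G'$. Let $\mathcal V(x,y)$ be the set of words accepted by
both $x$ and $y$.

Under $\mu$, $G_j(v)$ is a sum of $b$ independent centered terms bounded by
$2mN^2$ in absolute value. Hoeffding's inequality gives
$\mu(|G_j(v)|>b)\le2e^{-b/(8m^2N^4)}\le2e^{-N/8}$. Hence, by a union bound
over $j$, the probability $\zeta_v:=\mu(X\text{ accepts }v)$ satisfies
$p^{bd}/2\le\zeta_v\le p^{bd}$ for large $m$.

The source $\pi$ is a mixture of two modes.
\begin{enumerate}
\item With probability $1-1/L$, draw a uniform word $v$. Then draw
$X\sim\mu_X$ and $Y\sim\mu_Y$ independently, each conditioned on accepting
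$v$.
\item With probability $1/L$, draw a uniform pointer $a$. Then draw
$X\sim\mu_X(\cdot|A=a)$ and $Y\sim\mu_Y(\cdot|a\notin B)$ independently.
\end{enumerate}
Its density with respect to $\mu$ is
\begin{equation}
K(X,Y)=\Bigl(1-\frac1L\Bigr)e^{-L}\sum_{v\in\mathcal V(X,Y)}\zeta_v^{-2}
+\frac{1\{A\notin B\}}{L(1-\delta)}.
\end{equation}
Consequently, for large $m$,
\begin{align}
&K\ge e^{-L}\ \text{ if }K>0, &&K\ge1/L\ \text{ if }A\notin B,
\label{eq:Klow}\\
&K\le e^{\Lambda}\ \text{ always}, &&K\le e^{\Lambda-L}|\mathcal V(X,Y)|
\ \text{ if }A\in B.\label{eq:Kup}
\end{align}

\begin{lem}\label{lem:step}
For this source and any fixed $s\in(0,\infty)$,
\begin{align}
T_{1+\theta}(\pi)&=o(L),\label{eq:step1}\\
T_\infty(\pi)&\le cL+o(L),\label{eq:step2}\\
T_{1+s}(\pi)&\ge L\min\Bigl\{c,\ 1-\frac{\theta+c+2/d}s\Bigr\}-o(L).
\label{eq:step3}
\end{align}
\end{lem}

The idea behind \eqref{eq:step3} is as follows. A coupling in \eqref{eq:game}
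gains about $L$ if it arranges that $A\in B$ and that only $e^{o(L)}$ words
are accepted by both sides. Making $S\cap S'$ minimal in a row fixes one
coordinate of these words, but this is too expensive to do in every row. A
suitably matched pair of tests nearly fixes the word outside a fraction
$O(1/m)$ of the rows, at a cost of about $L$ in mutual information. The sets
are needed only in those exceptional rows. Arranging $A\in B$ costs about
$(\theta-1)L$ more, so the net gain is about $(1-\theta/s)L$. A decomposition
can block this gain by revealing $A_1$, which costs $cL$.

We prove \eqref{eq:step1} and \eqref{eq:step2} next, and \eqref{eq:step3} in
Section \ref{sec:lower}.

\subsection{Upper Bounds}

Let $W_0$ consist of the mode together with the word or pointer drawn in it.
This is a decomposition, and
$\kappa(W_0)\le\Lambda+\frac1L\log(2n_1n_2)=o(L)$. Since $\theta\ge1$ and
$\mu(A\in B)=\delta$, \eqref{eq:Klow} gives
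\begin{equation}
\E_\pi K^{-\theta}=\sum_{(x,y)\in\supp(\pi)}\mu(x,y)K(x,y)^{1-\theta}
\le L^{\theta-1}+\delta e^{(\theta-1)L}\le L^{\theta-1}+1.
\end{equation}
Now \eqref{eq:step1} follows from Lemma \ref{lem:moment}.

Since $A_1$ is a function of $X$, $W_1:=(W_0,A_1)$ is also a decomposition,
and $\kappa(W_1)\le\kappa(W_0)+\log n_1=cL+o(L)$. Consider any coupling $Q$
given $W_1$. In the second mode, $A\notin B$ surely. In the first mode, $B$
has its reference law and $A$ is confined to a known set of $n_2$ pointers.
Thus $Q(A\in B)\le n_2\delta=1/L$. By \eqref{eq:Klow},
$\E_Q\log\frac1K\le\log L+1$, and \eqref{eq:step2} follows from
\eqref{eq:game}.

\subsection{Proof of Theorem \ref{thm:high}}

First consider finitely many points $1=s_0<s_1<\dots<s_\ell\le\infty$ and
values $0=f_0\le f_1\le\dots\le f_\ell<\infty$. For $i\in[1:\ell]$, put
$s_i':=\min\{s_i,s_{i-1}+1\}$. Since $s_i'>s_{i-1}$, we can choose $c_i$
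small and $d_i$ large so that
\begin{equation}
c_i\le1-\frac{s_{i-1}+c_i+2/d_i}{s_i'}.
\end{equation}
Let $\pi_i$ be the source above with $(\theta,c,d)=(s_{i-1},c_i,d_i)$, and
let $L_i$ be its parameter $L$. By Lemma \ref{lem:step} and monotonicity in
the order, $T_{1+s}(\pi_i)/(c_iL_i)$ tends to $0$ for $0<s\le s_{i-1}$, and
to $1$ for $s\ge s_i$.

Place the $\pi_i$ on disjoint alphabets and give them the weights
$\lambda_i:=(f_i-f_{i-1})/(c_iL_i)$. Put the remaining weight on one new pair
of symbols. These $\lambda_i$ tend to zero, so $H(\lambda)\to0$. By Lemma
\ref{lem:property}, the mixture satisfies $T_{1+s_i}\to f_i$ as $m\to\infty$,
for every $i\in[0:\ell]$.

Now enumerate a countable dense subset of $(1,\infty]$ that contains $\infty$
and all discontinuities of $f$. By the above, there is a source
$\pi^{(\ell)}$ with $T_2\le1/\ell$ for which $T_{1+s}$ is within $1/\ell$ of
$\min\{f(s),\ell\}$ at the first $\ell$ points of the enumeration. This gives
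convergence on the dense set. At every other point $f$ is continuous, so
convergence follows from monotonicity in $s$.\hfill\IEEEQED

\section{Lower Bound for the Constructed Source}\label{sec:lower}

It remains to prove \eqref{eq:step3}. Fix an arbitrary decomposition $W$ and
write $\kappa:=\kappa(W)$. We must exhibit a coupling for which the objective
in \eqref{eq:game} is at least the right side of \eqref{eq:step3}. If
$\kappa>L$, the conditionally independent coupling already gives $L-\Lambda$
by \eqref{eq:Kup}. So we assume $\kappa\le L$. All error terms below are
uniform over such decompositions. We write $\E[\,\cdot\,;\mathcal E]$ for an
expectation restricted to an event $\mathcal E$.

By the chain rule, $\kappa$ is the sum of the six conditional divergences of
\begin{equation}
P_{S|W},\quad P_{A|WS},\quad P_{G|WSA},\quad
P_{S'|W},\quad P_{B|WS'},\quad P_{G'|WS'B}\label{eq:six}
\end{equation}
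from the corresponding marginals of $\mu$. The proof has four parts:
Separating Predictable Pointers, A Preliminary Coupling, Reducing the Mutual
Information, and Counting Accepted Words.

\subsection{Separating Predictable Pointers}

Let $\tau:=\delta/L^2$, $F:=1\{P_{A|WS}(A|W,S)>\tau\}$, and $q:=P(F=1)$.
Given $(W,S)$ and $F=1$, the pointer takes at most $1/\tau$ values. Hence
$H(A|WS)\le\log2+q\log\frac1\tau+(1-q)\log|\mathcal A|$. Since
$\tau|\mathcal A|=n_1/L^3$,
\begin{equation}
\kappa\ge\log|\mathcal A|-H(A|WS)\ge qcL-o(L).\label{eq:kappa}
\end{equation}
Put $U:=(W,F)$. As $F$ is a function of $(W,S,A)$, $U$ is again a
decomposition. Moreover, $P_{Y|U}=P_{Y|W}$ and $P_{G|USA}=P_{G|WSA}$.

\subsection{A Preliminary Coupling}

We define a distribution $Q^*$, with expectation $\E^*$ and entropy $H^*$, by
drawing $U\sim P_U$ and then proceeding in three stages. For now we ignore
the mutual information of this coupling.

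\emph{1) The sets.} Given $U$, couple $P_{S|U}$ and $P_{S'|W}$ as in Lemma
\ref{lem:sets}. The parameter $k=k(U)$ of that lemma has mean at most
$\kappa+I(S;F|W)\le L+\log2$. Since $S$ and $S'$ are independent given $U$
under $P$, \eqref{eq:size} yields
\begin{equation}
\E^*\bigl[|S\cap S'|-bd\,\big|\,U\bigr]
\le\E_P\bigl[[\Phi-bd]^+\,\big|\,U\bigr]+32pk(U).\label{eq:condsize}
\end{equation}
In the first mode of the source, given the word, $\Phi-bd$ is a sum of at
most $|\Omega|=bdm$ independent centered terms of variance at most one. In
the second mode, $\Phi$ itself is such a sum. Therefore
$\E_\pi[\Phi-bd]^+\le\sqrt{bdm}$. By \eqref{eq:scales}, the right side of
\eqref{eq:condsize}, which is non-negative, has mean $o(b)$. It follows that
\begin{equation}
\E^*\bigl[|S\cap S'|-bd;\,F=0\bigr]\le o(b),\label{eq:excess}
\end{equation}
and also that $\E^*|S\cap S'|\le bd+o(b)$. Applying \eqref{eq:entropy} with
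$\lambda=m$, we obtain
\begin{equation}
H^*(S\cap S'|W)\le\log2+H^*(S\cap S'|U)
=O\Bigl(b\log\frac1p+pL\log m\Bigr)=o(L).\label{eq:Hint}
\end{equation}

\emph{2) The pointer.} Given $(U,S,S')$, couple $P_{A|US}$ and $P_{B|WS'}$ so
as to minimize the probability $\eta=\eta(U,S,S')$ of $A\notin B$. By the
max-flow min-cut theorem, there is a set $\mathcal A_0\subseteq\mathcal A$
such that, under these conditional laws,
\begin{equation}
\eta=P(A\in\mathcal A_0)-P(B\cap\mathcal A_0\ne\emptyset).
\end{equation}
In particular, both $P(A\in\mathcal A_0)$ and
$P(B\cap\mathcal A_0=\emptyset)$ are at least $\eta$.

Suppose that $F=0$, and let $h:=P(F=0|W,S)$. The atoms of $P_{A|US}$ are then
at most $\tau/h$, so $|\mathcal A_0|\ge\eta h/\tau$. Consequently
$\mu(B\cap\mathcal A_0=\emptyset)\le e^{-\delta|\mathcal A_0|}
\le e^{-\eta hL^2}$. Data processing applied to this event gives, for the
realized $(W,S')$,
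\begin{equation}
D(P_{B|WS'}\|\mu_B)+\log2\ge\eta^2hL^2.
\end{equation}
The left side has mean at most $L+\log2$ by \eqref{eq:six}, and
$\E^*[1/h;F=0]\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}
Q^*(F=0,\,A\notin B)=\E^*[\eta;F=0]\le\frac{\sqrt{L+\log2}}L=o(1).
\label{eq:pointer}
\end{equation}

\emph{3) The tests.} The $r$ tests on each side are independent under $\mu$.
So by \eqref{eq:six} and the superadditivity of divergence, there is a fixed
index $j$ for which $P_{G_j|WSA}$ and $P_{G'_j|WS'B}$ both have conditional
divergence at most $L/r$ from the uniform law. By Pinsker's inequality, their
mean total variation distances from that law are $o(1)$.

Let $\mathcal I$ be the set of rows in which every cell contains exactly one
point of $S\cap S'$. For $i\in\mathcal I$, these points are the digits of a
number $v_i^*\in[0:N-1]$. Define
\begin{equation}
t_i:=(2v_i^*,-1)\ \text{ for }i\in\mathcal I,\qquad
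t_i:=(0,0)\ \text{ for }i\notin\mathcal I.
\end{equation}
For a test $g$, let $\sigma(g)_i$ be the element of $\mathcal G$ congruent to
$t_i-g_i$, where the two coordinates are taken modulo $2mN+1$ and $2m+1$
respectively. Then $\sigma$ is a bijection of $\mathcal G^b$ determined by
$S\cap S'$. Let
\begin{equation}
\mathcal J(g):=\{i:\ g_i+\sigma(g)_i\ne t_i\text{ in }\mathbb Z^2\}
\end{equation}
be the set of rows in which a reduction occurs. Since
$\mathcal G=-\mathcal G$, we have $\mathcal J(g)\subseteq\mathcal I$. For a
uniform $g$, the rows belong to $\mathcal J(g)$ independently, each with
probability at most $\frac{2N}{2mN+1}+\frac1{2m+1}\le\frac2m$. By Chebyshev's
inequality, $|\mathcal J(g)|>4b/m$ has probability at most $m/(2b)=o(1)$.

Given $(U,S,S',A,B)$, draw a uniform test $\widetilde G$. Couple
$G_j\sim P_{G_j|WSA}$ maximally with $\widetilde G$, and couple
$G'_j\sim P_{G'_j|WS'B}$ maximally with $\sigma(\widetilde G)$, which is also
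uniform. Draw the remaining tests from $P_{G|WSAG_j}$ and $P_{G'|WS'BG'_j}$.

This completes the definition of $Q^*$. At every stage, each side has the
correct conditional law given all earlier stages. Hence
$Q^*_{XY|W}\in C(P_{X|W},P_{Y|W})$. Define the event
\begin{equation}
\mathcal E:=\bigl\{F=0,\ A\in B,\ G'_j=\sigma(G_j),\
|\mathcal J(G_j)|\le4b/m\bigr\}.
\end{equation}
By \eqref{eq:pointer} and the estimates of the third stage,
\begin{equation}
Q^*(\{F=0\}\setminus\mathcal E)=o(1),\qquad Q^*(\mathcal E)=1-q-o(1).
\label{eq:E}
\end{equation}
On $\mathcal E$, \eqref{eq:pos} and \eqref{eq:Kup} show that
$\mathcal V(X,Y)\ne\emptyset$. Every cell therefore meets $S\cap S'$, which
implies $b-|\mathcal I|\le|S\cap S'|-bd$. Since $|S\cap S'|-bd\ge-bd$ always,
\eqref{eq:excess} and \eqref{eq:E} give
\begin{equation}
\E^*\bigl[b-|\mathcal I|;\mathcal E\bigr]
\le\E^*\bigl[|S\cap S'|-bd;F=0\bigr]+bd\,Q^*(\{F=0\}\setminus\mathcal E)
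\le o(b).\label{eq:I}
\end{equation}

\subsection{Reducing the Mutual Information}

We now keep a short record of the dependence in $Q^*$ and discard the rest.
Write $\mathcal J:=\mathcal J(G_j)$, and let $S_{\mathcal J}$ and
$S'_{\mathcal J}$ be the parts of $S$ and $S'$ lying in the rows of
$\mathcal J$. Define
\begin{equation}
Z:=\begin{cases}
(S\cap S',\,A,\,G_j,\,S_{\mathcal J},\,S'_{\mathcal J})&\text{on }\mathcal E,\\
\perp&\text{otherwise},
\end{cases}
\qquad\quad Q_{WZXY}:=Q^*_{WZ}\,Q^*_{X|WZ}\,Q^*_{Y|WZ}.
\end{equation}
The laws of $(W,X)$ and $(W,Y)$ are unchanged, so
$Q_{XY|W}\in C(P_{X|W},P_{Y|W})$. This is the coupling we use.

Under $Q$, $X$ and $Y$ are independent given $(W,Z)$. Hence
$I_Q(X;Y|W)\le H^*(Z|W)$. The pair $(S\cap S',G_j)$ determines $\mathcal J$.
Given this pair, on $\mathcal E$ there are at most
$2^{2dm|\mathcal J|}\le2^{8bd}$ values of
$(S_{\mathcal J},S'_{\mathcal J})$. Moreover,
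$\log|\mathcal A|=(c+\theta-1)L+O(1)$ and
$b\log|\mathcal G|=(1+2/d)L+O(b)$. Using \eqref{eq:Hint}, we conclude that
\begin{align}
I_Q(X;Y|W)&\le\log2+H^*(S\cap S'|W)
+Q^*(\mathcal E)\bigl(\log|\mathcal A|+b\log|\mathcal G|+8bd\log2\bigr)
\nonumber\\
&\le(1-q)(\theta+c+2/d)L+o(L).\label{eq:MI}
\end{align}

\subsection{Counting Accepted Words}

We show that the record $Z$ suffices to make $K$ small. Fix $(w,z,x,y)$ in
the support of $Q$ with $z\ne\perp$. The value $z$ determines a pointer $a$,
a test $g$, the set $\mathcal I$, the numbers $v_i^*$, the test
$g':=\sigma(g)$, and the set $\mathcal J\subseteq\mathcal I$. By the
definition of $Q$, there are $x^\circ$ and $y^\circ$ such that
$(w,z,x,y^\circ)$ and $(w,z,x^\circ,y)$ lie in the support of $Q^*$. This has
the following consequences.
\begin{itemize}
\item The pointer of $x$ is $a$, and the set $B$ of $y$ contains $a$.
\item The $j$-th test of $x$ is $g$. The $j$-th test of both $y$ and
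$y^\circ$ is $g'$.
\item In the rows of $\mathcal J$, the sets of $x$ and $y$ are those recorded
in $z$. So every $v\in\mathcal V(x,y)$ has $v_i=v_i^*$ for $i\in\mathcal J$.
\item There exists $v^\circ\in\mathcal V(x,y^\circ)$, as shown after
\eqref{eq:E}. It satisfies $v_i^\circ=v_i^*$ for all $i\in\mathcal I$.
\end{itemize}

Let $v\in\mathcal V(x,y)$, and compare $g(v)+g'(v)$ with
$g(v^\circ)+g'(v^\circ)$ row by row. A row outside $\mathcal I$ contributes
zero to both, because $g_i+g_i'=(0,0)$ there. A row in $\mathcal J$
contributes equally to both, because $v_i=v_i^\circ$. A row in
$\mathcal I\setminus\mathcal J$ contributes $2v_i^*v_i-v_i^2$ to the first
sum and $(v_i^*)^2$ to the second. Therefore
\begin{equation}
\sum_{i\in\mathcal I}(v_i-v_i^*)^2=g(v^\circ)+g'(v^\circ)-g(v)-g'(v)\le4b,
\end{equation}
where the inequality holds by the definition of acceptance. The number of
integer vectors indexed by $\mathcal I$ with squared norm at most $4b$ is at
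most $e^{4b}\bigl(\sum_{l\in\mathbb Z}e^{-l^2}\bigr)^b\le e^{5b}$. Hence
\begin{equation}
|\mathcal V(x,y)|\le e^{5b}N^{b-|\mathcal I|}.
\end{equation}

Use the second bound in \eqref{eq:Kup} when $Z\ne\perp$, and the first when
$Z=\perp$. Since $Z$ has the same law under $Q$ and $Q^*$, \eqref{eq:E} and
\eqref{eq:I} give
\begin{equation}
\E_Q\log\frac1K\ge-\Lambda
+\E^*\bigl[L-5b-(b-|\mathcal I|)\log N;\,\mathcal E\bigr]
\ge(1-q)L-o(L).\label{eq:gain}
\end{equation}
Combining \eqref{eq:kappa}, \eqref{eq:MI}, and \eqref{eq:gain}, we obtain
\begin{equation}
\kappa+\E_Q\log\frac1K-\frac1sI_Q(X;Y|W)
\ge qcL+(1-q)\Bigl(1-\frac{\theta+c+2/d}s\Bigr)L-o(L).
\end{equation}
Since $q\in[0,1]$ and $W$ was arbitrary, this proves \eqref{eq:step3}.
\hfill\IEEEQED

\appendices
\section{Proof of Lemma \ref{lem:property}}\label{app:property}

1) By \cite[Theorem 1]{Yu24}, $\widetilde T_{1+s}\le T_{1+s}\le\GU_{1+s}$.
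For the converse, consider rate-$R$ codes with
$\gamma_n:=\frac1nD_{1+s}(P_{X^nY^n}\|\pi^n)\to0$. As in
\cite[Section III-A]{YTcorr}, every $Q\in C(P_{X^n|M},P_{Y^n|M})$ satisfies
\begin{align}
n(R+\gamma_n)&\ge D_{1+s}(P_{MX^nY^n}\|P_M\pi^n)\nonumber\\
&\ge\E_Q\log\frac1{\pi^n(X^n,Y^n)}+\frac1sH_Q(X^nY^n|M)
-\Bigl(1+\frac1s\Bigr)\bigl(H(X^n|M)+H(Y^n|M)\bigr).\label{eq:multi}
\end{align}
The first step uses $P_{X^nY^n|M}\le e^{nR}P_{X^nY^n}$, and the second is the
variational formula for the R\'enyi divergence.

For each value of $M$, take $Q$ from Lemma \ref{lem:opposite}, with every
local coupling attaining the maximum in \eqref{eq:Hs}. By
\eqref{eq:opposite}, $(M,X^{i-1},Y_{i+1}^n)$ has the same law under $Q$ as
under $P$. Since $\log Q=\sum_i\log Q_i$, the first two terms on the right of
\eqref{eq:multi} add up to
\begin{equation}
\sum_{i=1}^n\E_P\,
\mathcal H_s\bigl(P_{X_i|MX^{i-1}},P_{Y_i|MY_{i+1}^n}\big\|\pi\bigr).
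\end{equation}
Let $J$ be uniform on $[1:n]$ and independent of everything else, and put
$W:=(J,M,X^{J-1},Y_{J+1}^n)$. Under $P$, $X_J$ and $Y_J$ are independent
given $W$. Expand $H(X^n|M)$ in increasing order and $H(Y^n|M)$ in decreasing
order. The right side of \eqref{eq:multi} then equals $n$ times the objective
in \eqref{eq:Gamma}, evaluated at $P_{WX_JY_J}$.

It remains to correct the marginal, as in \cite[Section III-C]{YTcorr}. Since
$D(P_{X_JY_J}\|\pi)\le\gamma_n$, we can write
$\pi=(1-\epsilon_n)P_{X_JY_J}+\epsilon_n\widehat P$ with $\epsilon_n\to0$ and
a distribution $\widehat P\ll\pi$. Splitting $\widehat P$ into point masses
yields a decomposition of $\pi$. Hence
\begin{equation}
\GU_{1+s}(\pi)\le(1-\epsilon_n)(R+\gamma_n)
+\epsilon_n\max_{(x,y)\in\supp(\pi)}\log\frac1{\pi(x,y)},
\end{equation}
and the right side tends to $R$.

2) Discard the terms with $\lambda_i=0$ and let $\pi:=\sum_i\lambda_i\pi_i$.
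A product distribution supported in $\supp(\pi)$ is supported in a single
$\supp(\pi_i)$. So a decomposition of $\pi$ amounts to a separate
decomposition of each $\pi_i$. On the $i$-th block,
$\mathcal H_s(\cdot,\cdot\|\pi)=\mathcal H_s(\cdot,\cdot\|\pi_i)
+\log\frac1{\lambda_i}$. Minimizing block by block gives \eqref{eq:sum}.

\end{document}
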